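\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}

\title{Optimistic CFR with Horizon-Free, Polylogarithmic\\
Counterfactual Regret at Every Information Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual regret minimization (CFR) places a learner at every information
set of an extensive-form game, and its guarantees are sums of the counterfactual
regrets of those learners. Stable-predictive CFR showed that optimism reduces
regret to $O(T^{1/4})$ after $T$ iterations of two-player zero-sum self-play.
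Recent results for normal-form games can be used to remove the dependence on
$T$, but the bound at each information set then grows as the square root of the
number of information sets. We give a CFR variant that avoids both costs. In
every perfect-recall game with $|Z|$ leaves, with general-sum payoffs and any
depth and number of players, its counterfactual regret in self-play is
$O(\log^{5/2}|Z|)$ at every information set and for every $T$. The bound also
scales with the largest probability of reaching the information set. A known
lower bound for deterministic dynamics is $\Omega(\log|Z|)$. The algorithm uses
one tree traversal per iteration and the same stepsize at all depths. The proof
extends the dynamics to complex-valued strategies and shows that their
unpredictable part is an exponentially small fraction of their total movement.
\end{abstract}

\section{Introduction}

\emph{Counterfactual regret minimization} (CFR)~\citep{Zinkevich07} is the
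standard framework for solving large \emph{extensive-form games} (EFGs). It runs
one small regret minimizer per information set and bounds the regret of a player
by a sum of local \emph{counterfactual regrets}. Classically each of these is
$O(T^{1/2})$ after $T$ iterations. \citet{Farina19} obtained the first
improvement. By composing \emph{stable-predictive} regret minimizers, whose
stability parameters shrink geometrically with depth, they proved $O(T^{1/4})$
regret, and hence an $O(T^{-3/4})$ convergence rate, in two-player zero-sum
games.

In this paper we show that counterfactual regret can be made independent of the
horizon and polylogarithmic in the size of the game. Consider any perfect-recall
game with leaf set $Z$, with $N$ pairs of an information set and an action, and
with at most $H$ decisions on any play. Let information set $j$ have $n_j$
actions, and let $w_j\le1$ bound the probability of reaching it. When all
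players run our algorithm, the counterfactual regret at $j$ satisfies
\begin{equation}\label{eq:intro}
  \hat R_j^T \le O\Bigl(w_j\sqrt{\min\{H,\log|Z|\}}\;\log N\,\log n_j\Bigr)
  \le O\bigl(w_j\log^{5/2}|Z|\bigr)\qquad\text{for all }T.
\end{equation}
The hidden constants are absolute. The game need not be zero-sum, and nothing is
assumed about its equilibria or its number of players.

Several papers have accelerated CFR since \citet{Farina19}.
\citet[Remark~3.4]{Anagnostides23} obtain $O(\log T)$ regret for a CFR-type
algorithm in general games, with a game-dependent factor. \citet{Farina23} give a
clairvoyant variant built on a fixed-point computation. \citet{Zhang25} prove
constant regret in zero-sum games that have a full-reach Nash equilibrium. More
is known for normal-form games with $m$ players and $n$ actions. There the
$T^{1/4}$ bound of \citet{Syrgkanis15} was made polylogarithmic by
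\citet{Daskalakis21} and sharpened to $O(\sqrt m\log n\log T)$ by \citet{Ha26};
see also \citet{Dagan26}. \citet{Liu26} and \citet{Abbadi26} removed the
horizon, and the best horizon-free bound is
$O(\sqrt m\log n)$~\citep{Soleymani26,HaLuo26}.

These normal-form results give the strongest baseline for \eqref{eq:intro} that
we know. Counterfactual losses are multilinear in the local strategies, so the
information sets $j\in\cJ$ can be viewed as the players of a normal-form game.
Running the algorithm of \citet{Soleymani26} at each of them yields
$\hat R_j^T\le O(w_j\sqrt{|\cJ|}\log n)$, where $n=\max_jn_j$. This already
implies an $O(1/T)$ rate, but each learner pays for all the other learners in
the tree. Our contribution is to replace $\sqrt{|\cJ|}$ by at most
$O(\log^{3/2}|Z|)$. The improvement is exponential whenever
$|\cJ|=|Z|^{\Omega(1)}$. Kernelized methods~\citep{Farina22,HaLuo26} bound the
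overall regret of a player in an EFG, but their guarantees do not concern the
counterfactual regret at each information set.

We build on two lines of work. Our local update is the multiplicatively
optimistic regret matching of \citet{Soleymani26} with a different weight
function. The idea of a nonnegative potential with a polynomial tail that pays
for the movement of the iterates is also theirs. From \citet{Daskalakis21} and
\citet{Ha26} we take the use of high-order finite differences of the trajectory.
We bound these by Cauchy-type estimates, as in the averaging theory of
near-identity maps~\citep{Gelfreich24}; \citet{Dagan26} use a complex stepsize
for a similar purpose, and obtain a square-root dependence on the number of
players in this way. The analyses of Daskalakis et al., Ha, and Dagan et al.\
leave an error of $2^{-k}$ per iteration at order $k$, which forces
$k\approx\log T$. We show that, for suitable weights, the error is $2^{-k}$
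\emph{times the current movement of the iterates}, and that the squared
movements sum to $O(N)$ over all time. Hence $k\approx\log N$ suffices for every
horizon. A second new estimate shows that a game tree responds to complex
perturbations as if its depth were at most $\log_2|Z|$.

\textbf{Notation}. We write $\langle\cdot,\cdot\rangle$ for the dot product,
extended bilinearly to complex vectors, and $\|\cdot\|_p$ for the $p$-norm. For
a sequence $(g^t)$, the forward difference is $\Delta g^t:=g^{t+1}-g^t$, and
$\Delta^l$ is its $l$-th iterate. Empty sums are zero. Asymptotic notation in
our results hides absolute constants only.

\section{Extensive-Form Games and Behavioral Strategies}

A game is a finite tree whose internal nodes belong to chance or to one of
finitely many players, all of whom have perfect recall. The information sets, or
\emph{decision points}, of player $i$ form the set $\cJ_i$, and
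$\cJ:=\bigcup_i\cJ_i\ne\emptyset$. Decision point $j$ has a set $A_j$ of
$n_j\ge2$ actions; decision points with one action can be deleted. For a leaf
$z\in Z$, let $L_i(z)\in[-1,1]$ be the loss of player $i$, let $c(z)>0$ be the
product of the chance probabilities on the path to $z$, and let $P(z)$ be the
set of pairs $(j,a)$ on that path. By perfect recall, no path meets a decision
point twice. We set
\[
  n:=\max_jn_j,\qquad N:=\sum_jn_j,\qquad H:=\max_z|P(z)|,\qquad
  D:=\min\{H,\log_2|Z|\}.
\]
Then $D\ge1$. Since $\sum_j(n_j-1)\le|Z|-1$, we also have $n\le N\le2|Z|$.

A \emph{profile} $x=(x_j)_{j\in\cJ}$ assigns a probability vector $x_j$ on $A_j$
to each decision point. The expected loss of player $i$ is
\[
  L_i(x):=\sum_{z\in Z}c(z)L_i(z)\prod_{(j,a)\in P(z)}x_{ja}.
\]
For $j\in\cJ_i$, let $\pi_j(x)$ be the probability that $j$ is reached when
player $i$ takes the actions leading to $j$ and the others follow $x$. We fix
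\emph{reach bounds} $w_j\in(0,1]$ such that $\pi_j(x)\le w_j$ for all $x$. The
choice $w_j=1$ is always valid.

\subsection{Example: Reach Bounds in Poker}

In poker one can take $w_j$ to be the probability of being dealt the cards that
are visible at $j$. Kuhn poker has $12$ decision points, each with $w_j=1/3$. In
general, the reach bounds of the decision points that share a betting sequence
sum to one. So $\sum_jw_j$ is the number of decision nodes of the betting tree,
whatever the size of the deck, whereas $|\cJ|$ grows with the number of card
combinations.

\section{Analytic Regret Systems}\label{sec:systems}

We first isolate what the analysis needs from the game. In regret matching and
its generalizations~\citep{Hart01,Cesa03}, a learner puts a positive weight on
each deviation and plays so that the weighted sum of its instantaneous regrets
is zero. In self-play, all instantaneous regrets are therefore functions of the
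vector of all weights.

Let $I$ be a set of $d\ge2$ indices, partitioned into blocks $I_j$ of sizes
$d_j$, one block per learner. For $0<\omega\le1/5$, define the open set
\[
  \Omega_\omega:=\bigl\{y\in\bbC^I:\ \text{for some }\bar y\in\bbR_{>0}^I,\
  |y_\iota-\bar y_\iota|<\omega\bar y_\iota\ \text{ for all }\iota\in I\bigr\}.
\]

\begin{definition}[Analytic regret system]\label{def:system}
A map $r:\Omega_\omega\to\bbC^I$ is an \emph{$\omega$-analytic regret system} if
it has the following two properties.
\begin{itemize}
\item \emph{Orthogonality.} For every $y\in\bbR^I_{>0}$, we have
$r(y)\in[-1,1]^I$ and $\sum_{\iota\in I_j}y_\iota r_\iota(y)=0$ for every block
$I_j$.
\item \emph{Complex stability.} The map $r$ is holomorphic, and
$\|r(y)\|_\infty\le2$ for all $y\in\Omega_\omega$.
\end{itemize}
\end{definition}

\subsection{Relationship with Stable-Predictivity}

\citet{Farina19} require each regret minimizer to move by at most $\kappa$ per
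iteration and to have regret at most $\alpha/\kappa$ plus $\beta\kappa$ times
its total squared prediction error. Definition~\ref{def:system} takes the place
of that requirement, with two differences.
\begin{itemize}
\item It constrains the feedback that the learners generate for one another. A
bound on complex perturbations controls differences of every order, whereas
stability controls the first difference.
\item Perturbations are multiplicative and are measured coordinate by
coordinate. There is no stability budget to divide among the decision points.
\end{itemize}

\subsection{Optimistic Regret Matching with Analytic Weights}

We use the entire functions
\[
  \phi(u):=\int_0^1e^{su}\,ds=\frac{e^u-1}{u},\qquad
  \psi(u):=\phi'(u)=\int_0^1se^{su}\,ds=\frac{1+(u-1)e^u}{u^2},
\]
with $\phi(0)=1$ and $\psi(0)=1/2$. Averaging exponentials over learning rates
is a known device in online learning~\citep{Koolen15}. We use it because $\psi$
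grows exponentially as $u\to+\infty$ but decays only like $u^{-2}$ as
$u\to-\infty$. Starting from $\rho^1=r^0=0\in\bbR^I$, the learners iterate
\begin{equation}\label{eq:iteration}
  y^t_\iota=\psi(\rho^t_\iota)\,(1+4\eta r^{t-1}_\iota),\qquad
  r^t=r(y^t),\qquad \rho^{t+1}=\rho^t+\eta r^t .
\end{equation}
The factor $1+4\eta r_\iota^{t-1}$ is the optimistic correction of
\citet{Soleymani26}. For $\eta<1/4$ all weights are positive.

\begin{theorem}\label{thm:system}
Let $r$ be an $\omega$-analytic regret system, let $k:=\lceil\ln d\rceil$, and
let $0<\eta\le\omega/(6144k)$. Then the iterates \eqref{eq:iteration} satisfy
\[
  \sum_{t=1}^Tr^t_\iota\le\frac{2\ln(2d_j)}{\eta}
  \qquad\text{for all }T\ge1,\text{ all blocks }I_j\text{ and all }\iota\in I_j.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The number of learners enters only
through $\ln d$.

\section{Counterfactual Losses and Regret Decomposition}

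Fix $j\in\cJ_i$ and $a\in A_j$, and let $Z_{ja}:=\{z:(j,a)\in P(z)\}$. For
$z\in Z_{ja}$, let $P_j(z)$ be $P(z)$ without the pairs of player $i$ at or
before $j$. The \emph{counterfactual loss} of action $a$ is the polynomial
\[
  \hat\ell_{ja}(x):=\sum_{z\in Z_{ja}}c(z)L_i(z)\prod_{(j',a')\in P_j(z)}x_{j'a'} .
\]
If $x$ is a profile and every $L_i(z)$ is replaced by $1$, this sum equals
$\pi_j(x)$. A nonnegative vector with sum at most one is dominated by a
probability vector, so
\begin{equation}\label{eq:mass}
  \sum_{z\in Z_{ja}}c(z)\prod_{(j',a')\in P_j(z)}u_{j'a'}\le w_j
  \qquad\text{whenever }u\ge0\text{ and }\|u_{j'}\|_1\le1\text{ for all }j'\in\cJ.
\end{equation}
In particular $|\hat\ell_{ja}(x)|\le w_j$ for every profile. Given profiles
$x^1,x^2,\dots$, write $\hat\ell_j^t:=\hat\ell_j(x^t)$. The \emph{counterfactual
regret} at $j$ is
\[
  \hat R_j^T:=\max_{a\in A_j}\sum_{t=1}^T
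  \bigl(\langle\hat\ell^t_j,x^t_j\rangle-\hat\ell^t_{ja}\bigr).
\]

A \emph{partial strategy} of player $i$ is a set $S\subseteq\cJ_i$ with an
action $a_j$ for each $j\in S$, subject to one condition: if $(j',a')$ is a pair
of player $i$ on the path to some $j\in S$, then $j'\in S$ and $a'=a_{j'}$. Let
$x[S]$ be the profile that plays $a_j$ at each $j\in S$ and agrees with $x$
elsewhere. The following form of the CFR decomposition is
known~\citep{Zinkevich07,Morrill21}.

\begin{lemma}\label{lem:decomposition}
For every partial strategy $S$ of player $i$,
$\displaystyle\sum_{t=1}^T\bigl(L_i(x^t)-L_i(x^t[S])\bigr)\le\sum_{j\in S}\hat R_j^T$.
\end{lemma}
\begin{proof}
Turn $x^t$ into $x^t[S]$ one decision point at a time, ancestors first. When $j$
is changed, the actions of player $i$ leading to $j$ have probability one, and
nothing below $j$ has changed yet. The terms of $L_i$ that involve $x_j$
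therefore sum to $\langle\hat\ell_j^t,x_j\rangle$, and the change lowers $L_i$
by exactly $\langle\hat\ell^t_j,x^t_j\rangle-\hat\ell^t_{ja_j}$. Now sum over
$j\in S$ and over $t$.
\end{proof}

A pure strategy, restricted to the decision points that its own actions do not
exclude, is a partial strategy. Hence the external regret $R_i^T$ of player $i$,
measured against the best fixed strategy in hindsight, is at most
$\max_S\sum_{j\in S}\hat R_j^T$.

\section{Analytic Counterfactual Regret Minimization}

Our algorithm, \emph{analytic CFR}, is CFR with simultaneous updates and with
the rule \eqref{eq:iteration} at every decision point.

\subsection{Choice of Stepsize and Predictions}

All decision points use the stepsize
\begin{equation}\label{eq:eta}
  \eta:=\frac{1}{2^{15}\sqrt D\,\lceil\ln N\rceil}.
\end{equation}
Decision point $j$ starts from $\rho_j^1=r_j^0=0$. At time $t$ it plays
\[
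  x^t_{ja}\ \propto\ \psi(\rho^t_{ja})\,(1+4\eta r^{t-1}_{ja}),\qquad a\in A_j .
\]
It then observes $\hat\ell_j^t$ and sets
\[
  r^t_{ja}=\frac{\langle\hat\ell_j^t,x_j^t\rangle-\hat\ell^t_{ja}}{2w_j},\qquad
  \rho^{t+1}_{ja}=\rho^t_{ja}+\eta r^t_{ja}.
\]
Thus the prediction is the previous instantaneous regret vector. Unlike the
prediction of \citet{Farina19}, it does not use the new decisions below $j$. An
iteration takes one tree traversal and $N$ evaluations of $\psi$, and the state
is two numbers per action. No player needs to know the losses of another.

\subsection{Proof of Correctness}

We will show that the normalized counterfactual regrets form an analytic regret
system with $\omega=1/(5\sqrt D)$. Lemma~\ref{lem:simplex} treats a single
decision point, and Lemma~\ref{lem:tree} treats the tree. Set
$\theta:=1/(2\sqrt D)\le1/2$. Call a complex vector $\tilde x$ \emph{admissible}
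if $\tilde x_a=y_a/\sum_by_b$, where $y_a=\bar y_a(1+e_a)$ with $\bar y_a>0$ and
$|e_a|\le1/(5\sqrt D)$ for all $a$. The denominator has positive real part, so
it does not vanish.

\begin{lemma}\label{lem:simplex}
Every admissible $\tilde x$ satisfies $\|\tilde x\|_\infty\le1$,
$\|\tilde x\|_1\le1+\theta^2$, and $\|\tilde x\|_p\le1$ for $p:=1+2\theta^2$.
\end{lemma}
\begin{proof}
Let $x_a:=\bar y_a/\sum_b\bar y_b$ and $\bar e:=\sum_ax_ae_a$. Then
$\tilde x_a=x_a(1+\delta_a)$ with $\delta_a=(e_a-\bar e)/(1+\bar e)$. Hence
$|\delta_a|\le\frac{2}{5\sqrt D}\cdot\frac54=\theta$ and $\sum_ax_a\delta_a=0$.
These two facts give $x_a|\delta_a|\le\theta(1-x_a)$. With
$\gamma:=1-\max_ax_a$, we obtain
\[
  |\tilde x_a|\le x_a+\theta(1-x_a)\le1-\gamma/2 .
\]
Using $x_a|\delta_a|\le\theta\gamma$ for one largest coordinate and
$|\delta_a|\le\theta$ for the others, we also get
$\sum_ax_a|\delta_a|\le2\theta\gamma$. Since
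$|1+\delta|\le\frac12(1+|1+\delta|^2)=1+\operatorname{Re}\delta+\frac12|\delta|^2$,
\[
  \|\tilde x\|_1\le1+\tfrac12\sum_ax_a|\delta_a|^2\le1+\theta^2\gamma .
\]
Finally,
$\sum_a|\tilde x_a|^p\le\|\tilde x\|_\infty^{2\theta^2}\|\tilde x\|_1
\le e^{-\theta^2\gamma}e^{\theta^2\gamma}=1$.
\end{proof}

The bound on the $1$-norm exceeds one and compounds along a path. The bound on
the $p$-norm does not, and this is what removes the dependence on depth.

\begin{lemma}\label{lem:tree}
If $\tilde x_{j'}$ is admissible for every $j'\in\cJ$, then
$|\hat\ell_{ja}(\tilde x)|\le\sqrt2\,w_j$ for all $j\in\cJ$ and $a\in A_j$.
\end{lemma}
\begin{proof}
All sums are over $z\in Z_{ja}$. Let
$q(z):=\prod_{(j',a')\in P_j(z)}|\tilde x_{j'a'}|$, so that
$|\hat\ell_{ja}(\tilde x)|\le\sum_zc(z)q(z)$.

Suppose that $D=H$. By Lemma~\ref{lem:simplex}, inequality \eqref{eq:mass}
applies to $u=|\tilde x|/(1+\theta^2)$, where the modulus is taken entrywise. It
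gives
\[
  \sum_zc(z)q(z)\le(1+\theta^2)^Hw_j\le e^{1/4}w_j\le\sqrt2\,w_j .
\]

Suppose instead that $D=\log_2|Z|$. Applying \eqref{eq:mass} to
$u=|\tilde x|^p$ gives $\sum_zc(z)q(z)^p\le w_j$. Applying it to the indicator
vector of $P(z)$ gives $c(z)\le w_j$ for each $z\in Z_{ja}$. By H\"older's
inequality,
\[
  \sum_zc(z)q(z)\le\Bigl(\sum_zc(z)q(z)^p\Bigr)^{1/p}\Bigl(\sum_zc(z)\Bigr)^{1-1/p}
  \le w_j|Z|^{1-1/p}\le w_j|Z|^{2\theta^2}=\sqrt2\,w_j.\qedhere
\]
\end{proof}

These two lemmas and Theorem~\ref{thm:system} give our main result.

\begin{theorem}\label{thm:main}
Let all players of a finite perfect-recall game with losses in $[-1,1]$ run
analytic CFR, and let $\Lambda:=2^{17}\sqrt D\,\lceil\ln N\rceil$. Then, for
every decision point $j$ and every $T\ge1$,
\[
  \hat R^T_j\le\Lambda\,w_j\ln(2n_j)=O\bigl(w_j\log^{5/2}|Z|\bigr).
\]
\end{theorem}
\begin{proof}
Take $I_j=\{j\}\times A_j$, so that $d_j=n_j$ and $d=N$, and take
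$\omega=1/(5\sqrt D)$. For $y\in\Omega_\omega$ define
\[
  \tilde x_{ja}:=\frac{y_{ja}}{\sum_by_{jb}},\qquad
  r_{ja}(y):=\frac{\langle\hat\ell_j(\tilde x),\tilde x_j\rangle-\hat\ell_{ja}(\tilde x)}{2w_j}.
\]
For positive $y$, the vector $\tilde x$ is a profile, so $r_{ja}(y)\in[-1,1]$ by
\eqref{eq:mass}, and $\sum_ay_{ja}r_{ja}(y)=0$ by construction. On
$\Omega_\omega$ every $\tilde x_j$ is admissible. So $r$ is holomorphic there,
and Lemmas~\ref{lem:simplex} and~\ref{lem:tree} give
$|r_{ja}(y)|\le(\frac54+1)\frac{\sqrt2}{2}\le2$.

Thus $r$ is an $\omega$-analytic regret system, and analytic CFR is the
iteration \eqref{eq:iteration} for it. The stepsize \eqref{eq:eta} is allowed
because $5\cdot6144\le2^{15}$. Theorem~\ref{thm:system} yields
$\hat R_j^T=2w_j\max_a\sum_{t\le T}r^t_{ja}\le4w_j\ln(2n_j)/\eta$.
\end{proof}

Any smaller stepsize gives the bound $4w_j\ln(2n_j)/\eta$, so the players only
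need a common upper bound on $|Z|$.

The theorem is optimal up to the exponent of the logarithm.
\citet[Corollary~1]{Tsuchiya26} proves the following. For all $n\ge2$ and
$T\ge1$, and every deterministic dynamic that sees the payoffs only through its
past loss vectors, there is a zero-sum game with matrix in $[-1,1]^{n\times n}$
in which some player has regret at least $\frac1{24}\min\{T,\log_2n\}$. Such a
game is an EFG with two decision points and $n^2$ leaves, and its counterfactual
regrets are the ordinary regrets. For these dynamics, the best possible
horizon-free bound on counterfactual regret therefore lies between
$\Omega(\log|Z|)$ and $O(\log^{5/2}|Z|)$.

\subsection{Convergence to Equilibrium}

Let $W_i:=\max_S\sum_{j\in S}w_j\ln(2n_j)$, where $S$ ranges over the partial
strategies of player $i$.

\begin{corollary}\label{cor:equilibrium}
In the setting of Theorem~\ref{thm:main}, the following hold for all $T\ge1$.
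\begin{enumerate}
\item Every player has $R_i^T\le\Lambda W_i$. Hence the uniform mixture of
$x^1,\dots,x^T$ is a normal-form coarse correlated equilibrium up to error
$\Lambda\max_iW_i/T$.
\item In a two-player zero-sum game, the average sequence-form strategies have
saddle-point gap at most $\Lambda(W_1+W_2)/T$.
\item Against the same mixture, no player gains more than $H\Lambda\ln(2n)/T$ by
playing to reach a chosen decision point, taking a chosen action there, and
following the mixture everywhere else.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 combines Theorem~\ref{thm:main} with Lemma~\ref{lem:decomposition}. In
part 2, the gap equals $(R_1^T+R_2^T)/T$ because the loss is bilinear in the
sequence form. A deviation in part 3 is a partial strategy with $|S|\le H$, so
Lemma~\ref{lem:decomposition} applies again.
\end{proof}

Part 2 improves the $T^{-3/4}$ rate of \citet{Farina19} to $T^{-1}$. In poker
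its constant depends only polylogarithmically on the number of deals. The
deviations in part 3 are the blind counterfactual deviations of
\citet{Morrill21}. Their gain falls below $\varepsilon$ after
$O(H\log^{5/2}|Z|/\varepsilon)$ tree traversals.

\subsection{Internal Counterfactual Regret}

The same argument covers deviations that replace one action by another. We use
the standard stationary-distribution construction~\citep{Cesa03} and, following
\citet{Anagnostides22}, analyze it with the Markov chain tree
theorem~\citep{Anantharam89}. That theorem concerns positive rates
$(y_{ab})_{a\ne b}$ on a finite set. It states that the unique probability
vector $x$ with
\begin{equation}\label{eq:balance}
  x_a\sum_{b\ne a}y_{ab}=\sum_{b\ne a}x_by_{ba}\qquad\text{for all }a
\end{equation}
is proportional to $(\tau_a(y))_a$, where $\tau_a(y)$ is the sum, over spanning
trees directed towards $a$, of the product of the rates on the edges.

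Let block $I_j$ consist of the ordered pairs of distinct actions at $j$, and
define
\[
  \tilde x_{ja}:=\frac{\tau_a(y_j)}{\sum_b\tau_b(y_j)},\qquad
  r_{jab}(y):=\frac{\tilde x_{ja}\bigl(\hat\ell_{ja}(\tilde x)-\hat\ell_{jb}(\tilde x)\bigr)}{2w_j}.
\]

\begin{corollary}
Run \eqref{eq:iteration} for this map $r$, with $\omega=1/(6n\sqrt D)$ and
$\eta=\omega/(6144\lceil\ln d\rceil)$, and let $x^t$ be the profile $\tilde x$
determined by $y^t$. Then, for all $j\in\cJ$, $a,b\in A_j$ and $T\ge1$,
\[
  \sum_{t=1}^Tx^t_{ja}\bigl(\hat\ell^t_{ja}-\hat\ell^t_{jb}\bigr)
  \le O\bigl(w_j\,n\sqrt D\,\log N\log n_j\bigr).
\]
\end{corollary}
\begin{proof}
Orthogonality follows from \eqref{eq:balance} and \eqref{eq:mass}. Each $\tau_a$
is a sum of monomials of degree $n_j-1$. So if $y\in\Omega_\omega$ and $\bar y$
is as in the definition of $\Omega_\omega$, then
\[
  \left|\frac{\tau_a(y_j)}{\tau_a(\bar y_j)}-1\right|\le(1+\omega)^n-1
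  \le\frac{e^{1/6}-1}{\sqrt D}\le\frac1{5\sqrt D}.
\]
Thus every $\tilde x_j$ is admissible, $r$ is holomorphic, and
Lemmas~\ref{lem:simplex} and~\ref{lem:tree} give $|r_{jab}(y)|\le\sqrt2$. Apply
Theorem~\ref{thm:system} with $d_j\le n_j^2$ and $d\le N^2$.
\end{proof}

\section{Conclusions}

We gave a CFR variant whose counterfactual regret at every decision point is
bounded for all time by a polylogarithmic function of the size of the game. The
result holds in every perfect-recall game, and the stepsize does not shrink with
depth.

The guarantee is for self-play with exact counterfactual losses. The bound on
the Nash gap still contains a sum over decision points, and we do not claim that
it beats methods outside the CFR framework. On normal-form games, the bound of
\citet{Soleymani26} is better than ours by a factor of $\log N$. Our numerical
constants are far too conservative for practical use, and we have not run
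experiments. It remains open to find the right exponent of $\log|Z|$ between $1$
and $5/2$.

\begin{thebibliography}{99}\small
\bibitem[Abbadi et al.(2026)]{Abbadi26}
O.~Abbadi, R.~Laraki, and P.~Mertikopoulos. Constant regret in general games via
higher-order optimism. arXiv:2609.04113, 2026.
\bibitem[Anagnostides et al.(2022)]{Anagnostides22}
I.~Anagnostides, C.~Daskalakis, G.~Farina, M.~Fishelson, N.~Golowich, and
T.~Sandholm. Near-optimal no-regret learning for correlated equilibria in
multi-player general-sum games. In \emph{STOC}, 2022.
\bibitem[Anagnostides et al.(2023)]{Anagnostides23}
I.~Anagnostides, G.~Farina, and T.~Sandholm. Near-optimal $\Phi$-regret learning
in extensive-form games. In \emph{ICML}, 2023. arXiv:2208.09747.
\bibitem[Anantharam and Tsoucas(1989)]{Anantharam89}
V.~Anantharam and P.~Tsoucas. A proof of the Markov chain tree theorem.
\emph{Statistics \& Probability Letters}, 8, 1989.
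\bibitem[Cesa-Bianchi and Lugosi(2003)]{Cesa03}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction
and game theory. \emph{Machine Learning}, 51, 2003.
\bibitem[Dagan et al.(2026)]{Dagan26}
Y.~Dagan, N.~Eisen, L.~Erez, and T.~Koren. Optimistic Hedge in general-sum
games: Fundamental limits and regret bounds via temporal approximation.
arXiv:2611.07078, 2026.
\bibitem[Daskalakis et al.(2021)]{Daskalakis21}
C.~Daskalakis, M.~Fishelson, and N.~Golowich. Near-optimal no-regret learning in
general games. In \emph{NeurIPS}, 2021.
\bibitem[Farina et al.(2019)]{Farina19}
G.~Farina, C.~Kroer, N.~Brown, and T.~Sandholm. Stable-predictive optimistic
counterfactual regret minimization. In \emph{ICML}, 2019. arXiv:1902.04982.
\bibitem[Farina et al.(2022)]{Farina22}
G.~Farina, C.-W.~Lee, H.~Luo, and C.~Kroer. Kernelized multiplicative weights
for 0/1-polyhedral games. In \emph{ICML}, 2022.
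\bibitem[Farina et al.(2023)]{Farina23}
G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W.~Lee, and H.~Luo. Regret
matching$^+$: (In)stability and fast convergence in games. In \emph{NeurIPS},
2023. arXiv:2305.14709.
\bibitem[Gelfreich and Vieiro(2024)]{Gelfreich24}
V.~Gelfreich and A.~Vieiro. On exponentially accurate approximation of a near
the identity map by an autonomous flow. arXiv:2411.03188, 2024.
\bibitem[Ha(2026)]{Ha26}
J.~Ha. A logarithmic regret bound for optimistic Hedge in general-sum games.
arXiv:2609.19677, 2026.
\bibitem[Ha and Luo(2026)]{HaLuo26}
J.~Ha and H.~Luo. Cautiously adaptive optimistic Hedge in general-sum games:
Constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.
\bibitem[Hart and Mas-Colell(2001)]{Hart01}
S.~Hart and A.~Mas-Colell. A general class of adaptive strategies.
\emph{Journal of Economic Theory}, 98, 2001.
\bibitem[Koolen and van Erven(2015)]{Koolen15}
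W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and
combinatorial games. In \emph{COLT}, 2015.
\bibitem[Liu et al.(2026)]{Liu26}
M.~Liu, G.~Farina, and A.~Ozdaglar. Constant individual regret in general games.
arXiv:2608.31166, 2026.
\bibitem[Morrill et al.(2021)]{Morrill21}
D.~Morrill, R.~D'Orazio, R.~Sarfati, M.~Lanctot, J.~R. Wright, A.~Greenwald, and
M.~Bowling. Hindsight and sequential rationality of correlated play. In
\emph{AAAI}, 2021.
\bibitem[Soleymani and Piliouras(2026)]{Soleymani26}
A.~Soleymani and G.~Piliouras. Multiplicative optimism for constant regret in
games. arXiv:2609.21976, 2026.
\bibitem[Syrgkanis et al.(2015)]{Syrgkanis15}
V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E. Schapire. Fast convergence of
regularized learning in games. In \emph{NeurIPS}, 2015.
\bibitem[Tsuchiya(2026)]{Tsuchiya26}
T.~Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
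\bibitem[Zhang et al.(2025)]{Zhang25}
B.~H. Zhang, I.~Anagnostides, and T.~Sandholm. Scale-invariant regret matching
and online learning with optimal convergence: Bridging theory and practice in
zero-sum games. arXiv:2510.04407, 2025.
\bibitem[Zinkevich et al.(2007)]{Zinkevich07}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in
games with incomplete information. In \emph{NeurIPS}, 2007.
\end{thebibliography}

\appendix
\section{Constant Regret in Analytic Regret Systems}\label{app:proof}

This appendix proves Theorem~\ref{thm:system}; the game tree plays no role in
it. Set $\epsilon:=\omega/6\le1/30$, so that $\eta\le\epsilon/(1024k)$. Define
\[
  \Phi_j^t:=\sum_{\iota\in I_j}\phi(\rho^t_\iota),\qquad
  g^t_\iota:=\sqrt{\psi(\rho^t_\iota)}\;r^t_\iota,\qquad
  g_j^t:=(g^t_\iota)_{\iota\in I_j},\qquad
  G_j^T:=\sum_{t=1}^T\|g_j^t\|_2^2 .
\]
We will show that the potential $\Phi_j$ decreases when consecutive vectors
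$g_j^t$ are correlated, and that they are correlated up to an error given by
high-order differences. That error is an exponentially small fraction of the
movement of the iterates, which in turn is bounded by $\sum_jG_j^T$.

\medskip\noindent\textbf{The weight function}. The integral formulas and
Jensen's inequality give, for real $u$ and $u'$,
\begin{equation}\label{eq:basic}
  0<\psi'(u)\le\psi(u)\le\phi(u),\qquad
  \psi(u')\le e^{|u'-u|}\psi(u),\qquad \phi(u)\ge e^{u/2}.
\end{equation}
Let $\sigma(u):=\max\{1,\psi(u)^{-1/2}\}$. The next lemma says that a small
weight tolerates a large complex perturbation of its argument.

\begin{lemma}\label{lem:weight}
If $u\in\bbR$, $\zeta\in\bbC$ and $|\zeta|\le\epsilon\sigma(u)$, then
$|\psi(u+\zeta)-\psi(u)|\le4\epsilon\,\psi(u)$.
\end{lemma}
\begin{proof}
We first show that $\psi'\le3\psi^{3/2}$ on $\bbR$. For $a\ge2$ we have
$a^2\psi(-a)=\int_0^ase^{-s}ds\ge1-3e^{-2}>4/9$, so
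$\sqrt{\psi(-a)}\ge2/(3a)$. Integration by parts then gives
\[
  \psi'(-a)=\frac{2\psi(-a)-e^{-a}}{a}\le3\psi(-a)^{3/2}.
\]
On $[-2,\infty)$ we have $\sqrt\psi\ge\sqrt{\psi(-2)}\ge1/3$, so
$\psi'\le\psi\le3\psi^{3/2}$. Consequently $\psi^{-1/2}$ is $\frac32$-Lipschitz.

Since $|e^{s\zeta}-1|\le e^{s|\zeta|}-1$ for $s\ge0$, the integral formula gives
$|\psi(u+\zeta)-\psi(u)|\le\psi(u+|\zeta|)-\psi(u)$. If $\sigma(u)=1$, then
$\psi(u+|\zeta|)/\psi(u)\le e^\epsilon\le1+4\epsilon$. Otherwise the Lipschitz
bound gives $\psi(u+|\zeta|)^{-1/2}\ge(1-\frac32\epsilon)\psi(u)^{-1/2}$, so the
same ratio is at most $(1-3\epsilon)^{-1}\le1+4\epsilon$.
\end{proof}

\noindent\textbf{The potential}. This step adapts the potential calculation of
\citet{Soleymani26}.

\begin{lemma}\label{lem:potential}
For every block and every $T\ge1$,
\[
  \Phi_j^{T+1}\le d_j+(1+4\eta)\eta^2G_j^T
  -4\eta^2\sum_{t=2}^T\langle g_j^t,g_j^{t-1}\rangle .
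\]
\end{lemma}
\begin{proof}
Taylor's theorem, \eqref{eq:basic} and $e^\eta\le2$ give the inequality below,
and orthogonality gives the equality:
\[
  \Phi_j^{t+1}-\Phi_j^t
  \le\eta\sum_{\iota\in I_j}\psi(\rho^t_\iota)r^t_\iota+\eta^2\|g_j^t\|_2^2
  =-4\eta^2\sum_{\iota\in I_j}\psi(\rho^t_\iota)r^t_\iota r^{t-1}_\iota
  +\eta^2\|g_j^t\|_2^2 .
\]
The last sum vanishes for $t=1$. For $t\ge2$ its terms are
$\lambda^t_\iota g^t_\iota g^{t-1}_\iota$, where
$\lambda_\iota^t:=(\psi(\rho^t_\iota)/\psi(\rho^{t-1}_\iota))^{1/2}$ satisfies
$|\lambda^t_\iota-1|\le\eta$ by \eqref{eq:basic}. Sum over $t$, and use
$\Phi_j^1=d_j$ and
$\sum_{t=2}^T\sum_{\iota\in I_j}|g^t_\iota g^{t-1}_\iota|\le G_j^T$.
\end{proof}

\noindent\textbf{Correlation from high-order differences}. The next lemma is an
interpolation inequality of the kind used by \citet{Daskalakis21} and
\citet{Ha26}. We prove it with a binomial-tail polynomial, known in signal
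processing as a maximally flat filter, which keeps the boundary term linear in
$k$.

\begin{lemma}\label{lem:correlation}
Let $g^1,\dots,g^T$ be real vectors with $\|g^t\|_2^2\le M$. Put
$G:=\sum_{t=1}^T\|g^t\|_2^2$ and $E:=\sum_{s=2k}^{T-2k}\|\Delta^{2k}g^s\|_2^2$.
Then
\[
  \sum_{t=2}^T\langle g^t,g^{t-1}\rangle\ge\frac G2-4\cdot36^kE-68kM .
\]
\end{lemma}
\begin{proof}
Extend $g$ by zero to $\bbZ$. On square-summable sequences define
$(Ug)^t:=\frac14(2g^t-g^{t-1}-g^{t+1})$. This operator is self-adjoint with
spectrum in $[0,1]$, and
\begin{equation}\label{eq:U}
  \sum_t\langle g^t,g^{t-1}\rangle=G-2\langle g,Ug\rangle,\qquad
  (U^kg)^t=(-1/4)^k\Delta^{2k}g^{t-k}.
\end{equation}
If $f$ is a polynomial of degree at most $l$, then $(f(U)h)^t$ depends only on
$h^{t-l},\dots,h^{t+l}$. So, for every square-summable $h$ and every
$B\subseteq\bbZ$,
\begin{equation}\label{eq:local}
  \bigl\|(f(U)h)|_B\bigr\|_2\le\max_{[0,1]}|f|\cdot\bigl\|h|_{B+\{-l,\dots,l\}}\bigr\|_2 .
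\end{equation}

Let $Q(u):=u\Pr[\mathrm{Bin}(8k-1,u)\ge k]$. This is a polynomial of degree at
most $8k$ that maps $[0,1]$ into $[0,1]$. For $u\in[0,1]$,
\[
  u-Q(u)=\sum_{i=0}^{k-1}\frac{i+1}{8k}\binom{8k}{i+1}u^{i+1}(1-u)^{8k-i-1}\le\frac18 .
\]
Therefore $\langle g,Ug\rangle\le G/8+\langle g,Q(U)g\rangle$. Moreover
$Q(u)=u^kq(u)$ for a polynomial $q$ of degree at most $7k$, and a union bound
gives $0\le q\le\binom{8k-1}{k}\le(8e)^k\le24^k$ on $[0,1]$.

Split $\{1,\dots,T\}$ into $B_1:=\{t:10k\le t\le T-8k\}$ and its complement
$B_2$. By \eqref{eq:U}, and \eqref{eq:local} with $f=q$ and $h=U^kg$, we have
$\|(Q(U)g)|_{B_1}\|_2\le6^k\sqrt E$. So $B_1$ contributes at most
$6^k\sqrt{GE}\le G/8+2\cdot36^kE$ to $\langle g,Q(U)g\rangle$. The set
$B_2+\{-8k,\dots,8k\}$ contains at most $34k$ elements of $\{1,\dots,T\}$. So,
by \eqref{eq:local} with $f=Q$ and $h=g$, the set $B_2$ contributes at most
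$34kM$. Altogether $\langle g,Ug\rangle\le G/4+2\cdot36^kE+34kM$, and the claim
follows from \eqref{eq:U}.
\end{proof}

\noindent\textbf{High-order differences from movement}. The state of the
iteration at time $t$ is $z^t:=(\rho^t,4\eta r^{t-1})$. We define a
time-dependent norm on $\bbC^I\times\bbC^I$, and the \emph{movement} at time
$t$, by
\[
  \|(\rho,v)\|_{(t)}:=\max_{\iota\in I}\,
  \max\Bigl\{\frac{|\rho_\iota|}{\sigma(\rho^t_\iota)},\,|v_\iota|\Bigr\},\qquad
  \mu_t:=\|z^{t+1}-z^t\|_{(t)} .
\]
Note that $\mu_t\le8\eta$.

\begin{lemma}\label{lem:differences}
For every $t\ge1$ and every block,
\[
  \|r^{t+1}-r^t\|_\infty\le\frac{8\mu_t}{\epsilon},\qquad
  \bigl\|\Delta^{2k}g_j^{t+2k-1}\bigr\|_2^2
  \le\frac{1280}{256^k}\cdot\frac{\Phi_j^t\,\mu_t^2}{\epsilon^2}.
\]
\end{lemma}
\begin{proof}
Fix $t$. All balls are open and taken in the norm $\|\cdot\|_{(t)}$. We use the
following form of the Schwarz lemma. Let $f$ be holomorphic on the ball of
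radius $b$ around $z$, with values of norm at most $K$ in a finite-dimensional
normed space. Then, for $z'$ in that ball,
\begin{equation}\label{eq:schwarz}
  \|f(z')-f(z)\|\le\frac{2K}{b}\,\|z'-z\|_{(t)} .
\end{equation}
This follows from the one-variable lemma by restricting $f-f(z)$ to the complex
line through $z$ and $z'$ and composing with a linear functional of norm one.

Let $\cB(a)$ be the ball of radius $a$ around $(\rho^t,0)$. For $z=(\rho,v)$
define
\[
  Y_\iota(z):=\psi(\rho_\iota)(1+v_\iota),\qquad
  F(z):=\bigl(\rho+\eta\,r(Y(z)),\ 4\eta\,r(Y(z))\bigr),
\]
\[
  \Gamma(z):=\bigl(\sqrt{\psi(\rho_\iota)}\;r_\iota(Y(z))\bigr)_{\iota\in I_j},
\]
with the principal square root. Then $z^{s+1}=F(z^s)$ and $g_j^s=\Gamma(z^s)$ for
all $s\ge1$. On $\cB(\epsilon)$, Lemma~\ref{lem:weight} shows that
$\psi(\rho_\iota)$ has positive real part and that
\[
  |Y_\iota(z)/\psi(\rho^t_\iota)-1|\le(1+4\epsilon)(1+\epsilon)-1<\omega .
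\]
So $Y$ maps $\cB(\epsilon)$ into $\Omega_\omega$. Hence $F$ and $\Gamma$ are
holomorphic on $\cB(\epsilon)$, where they satisfy
\[
  \|r\circ Y\|_\infty\le2,\qquad
  \|\Gamma\|_2^2\le4(1+4\epsilon)\sum_{\iota\in I_j}\psi(\rho_\iota^t)\le5\Phi_j^t .
\]

Let $b:=\epsilon/(8k)$, so that $\eta\le b/128$. Since $\sigma\ge1$, the bound
on $r\circ Y$ has two consequences. First, $F$ maps $\cB(a)$ into $\cB(a+b)$ for
$0<a\le\epsilon$. Second, if both $z$ and $F(z)$ lie in $\cB(\epsilon)$, then
$\|F(F(z))-F(z)\|_{(t)}\le16\eta\le b/8$.

Define the operator $\cD f:=f\circ F\circ F-f\circ F$. Suppose that $f$ is
holomorphic and bounded by $K$ on $\cB(a)$, where $2b<a\le\epsilon$. For
$z\in\cB(a-2b)$, the ball of radius $b$ around $F(z)$ lies in $\cB(a)$. By
\eqref{eq:schwarz}, $\cD f$ is therefore bounded by $K/4$ on $\cB(a-2b)$, and it
is holomorphic there. Applying this $2k-1$ times shows that
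$f_*:=\cD^{2k-1}\Gamma$ is holomorphic on $\cB(\epsilon/2+2b)$, with
\[
  \|f_*\|_2\le4\cdot16^{-k}\sqrt{5\Phi_j^t}.
\]
Since $\cD^l\Gamma=\sum_{i=0}^l(-1)^{l-i}\binom li\,\Gamma\circ F^{l+i}$, we have
\[
  f_*(z^{t+1})-f_*(z^t)=\Delta^{2k}g_j^{t+2k-1}.
\]
The point $z^t$ is within $4\eta<2b$ of $(\rho^t,0)$. So the ball of radius
$\epsilon/2$ around $z^t$ lies in $\cB(\epsilon/2+2b)\subseteq\cB(\epsilon)$,
and it contains $z^{t+1}$. Applying \eqref{eq:schwarz} on this ball to
$r\circ Y$ gives the first claim, and applying it to $f_*$ gives the second.
\end{proof}

\noindent\textbf{Total movement}. The scale $\sigma$ was chosen so that the
quantities $G_j^T$ control the movement of every coordinate, however small its
weight.

\begin{lemma}\label{lem:movement}
For every $T\ge0$,
$\displaystyle\sum_{t=1}^T\mu_t^2\le\frac43\,\eta^2\Bigl(16+\sum_jG_j^T\Bigr)$.
\end{lemma}
\begin{proof}
We have $z^{t+1}-z^t=(\eta r^t,4\eta(r^t-r^{t-1}))$ and $1/\sigma\le\sqrt\psi$.
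Hence
\[
  \mu_t^2\le\eta^2\sum_j\|g_j^t\|_2^2+16\eta^2\|r^t-r^{t-1}\|_\infty^2 .
\]
The last term is at most $16\eta^2$ for $t=1$. For $t\ge2$,
Lemma~\ref{lem:differences} bounds it by
$(32\eta/\epsilon)^2\mu_{t-1}^2\le\mu_{t-1}^2/4$. Sum over $t$ and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
We show by induction on $T\ge0$ that
\begin{equation}\label{eq:invariant}
  \Phi_j^{T+1}+\tfrac12\eta^2G_j^T\le2d_j\qquad\text{for all blocks }I_j.
\end{equation}
This holds for $T=0$ because $\Phi_j^1=d_j$. Let $T\ge1$, and assume
\eqref{eq:invariant} for all smaller horizons. Both terms on its left side are
nonnegative. So $\|g_j^t\|_2^2\le\Phi_j^t\le2d_j$ for $t\le T$, and
$\eta^2\sum_jG_j^{T-1}\le4d$. Lemma~\ref{lem:movement} then gives
$\sum_{t=1}^{T-1}\mu_t^2\le6d$. Using Lemma~\ref{lem:differences} for
$1\le t\le T-4k+1$, we obtain
\[
  E_j:=\sum_{s=2k}^{T-2k}\|\Delta^{2k}g_j^s\|_2^2
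  \le\frac{1280\cdot2d_j\cdot6d}{256^k\,\epsilon^2}
  =\frac{15360\,d\,d_j}{256^k\,\epsilon^2}.
\]
Now substitute Lemma~\ref{lem:correlation}, with $M=2d_j$, into
Lemma~\ref{lem:potential}:
\begin{align*}
  \Phi_j^{T+1}+(1-4\eta)\eta^2G_j^T
  &\le d_j+16\cdot36^k\eta^2E_j+544k\eta^2d_j\\
  &\le d_j\Bigl(1+245760\,\frac{\eta^2}{\epsilon^2}\Bigl(\frac{36}{256}\Bigr)^kd
  +544k\eta^2\Bigr).
\end{align*}
Here $\eta^2/\epsilon^2\le2^{-20}$ and $(36/256)^kd\le e^{-k}d\le1$, so the
middle term in the parentheses is at most $1/4$. Also $544k\eta^2\le1/4$ and
$1-4\eta\ge1/2$. This proves \eqref{eq:invariant}.

Finally, for $\iota\in I_j$, \eqref{eq:basic} and \eqref{eq:invariant} give
$\exp(\rho_\iota^{T+1}/2)\le\Phi_j^{T+1}\le2d_j$. Since
$\rho_\iota^{T+1}=\eta\sum_{t=1}^Tr_\iota^t$, the theorem follows.
\end{proof}

\end{document}
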